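\documentclass[preprint,sort&compress,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\def\Proof{\noindent{\bf Proof.}~}
\def\qed{\hfill$\square$\smallskip}
\def\Re{\mathrm{Re}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Second Moment Boundedness Criterion for Linear
Stochastic Delay Differential Equations with Decoupled Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Li and Lei constructed a characteristic function for the second moment of
a $2$-dimensional linear stochastic differential equation with one discrete
delay and decoupled noise. Assuming exponential stability of the noise-free
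equation and two auxiliary conditions, they proved that the second moment
converges exponentially if all roots have negative real parts, and is unbounded
for some solution if a root has positive real part. We give a short elementary
proof. First, we write a renewal equation with a nonnegative matrix kernel, and
obtain each conclusion by multiplying it by a nonnegative row vector. Next, we
identify the determinant of this equation with their characteristic function.
For decoupled noise and an exponentially stable noise-free equation, the
argument works in every dimension and needs neither auxiliary condition.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean of a linear stochastic delay differential equation solves a
deterministic delay equation, so its stability is decided by a characteristic
function (see \cite{Hale93,Mao,Mohammed} for the general theory). The second
moment is harder to control, because it is coupled to the correlations between
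present and past values of the solution.

We consider the $N$-dimensional It\^o equation
\begin{equation}\label{sdde}
\begin{aligned}
dx_i(t)&=\big(ax(t)+bx(t-1)\big)_i\,dt+\Sigma_i(t)\,dW_i(t)
\quad(i=1,\dots,N),\\
\Sigma(t)&=\mu+\sigma x(t)+\eta x(t-1),
\end{aligned}
\end{equation}
with a deterministic initial function $\phi\in C([-1,0],\R^N)$. Here
$a,b,\sigma,\eta$ are real $N\times N$ matrices, $\mu\in\R^N$, and
$W_1,\dots,W_N$ are independent standard Wiener processes. The noise is
\emph{decoupled}: each component has its own Wiener process, whose amplitude may
depend on all components.

Lei and Mackey \cite{LeiM} introduced a characteristic function for the second
moment when $N=1$, and Wang, Li and Lei \cite{WLL} constructed one for $N=2$.
The main theorem of the latter paper \cite[Theorem 4.3]{WLL} assumes that the
noise-free equation is exponentially stable and that an auxiliary matrix is
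invertible in a half-plane. It states that the second moment converges
exponentially if all roots have negative real parts. If a root has positive real
part and a nondegeneracy condition holds, then some solution has an unbounded
second moment. The proof estimates Laplace transforms of products of fundamental
solutions at infinity, and inverts them by contour integration.

A second approach starts from the mean square of the diffusion coefficient.
Appleby, Mao and Riedle \cite{AMR} showed, for scalar equations, that this
quantity solves a renewal equation, and applied renewal theorems; see also
\cite{AL}. The closest work on systems is that of Appleby and Tai \cite{AT}, who
treat one Wiener process with a matrix diffusion coefficient, without delayed
drift or additive noise. They obtain stability from the Paley--Wiener theorem,
and instability from a spectral expansion and an accessibility condition. Filo
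and Bamieh \cite{FB} give a spectral radius criterion for input--output
mean-square stability with zero initial data. Briat \cite{Briat} gives one for
exponential mean-square stability, using positive semigroups on trace-class
operators.

The aim of this paper is a short proof of the theorem of \cite{WLL}. We take the
renewal equation from \cite{AMR,AT}. Testing it against nonnegative vectors is a
standard device for nonnegative matrices \cite[Chapter 6]{BP}. What we add is the
identification of the characteristic function of \cite{WLL} with the determinant
of the renewal equation, and a direct derivation of both conclusions from it.
For convergence, the intermediate value theorem supplies the test vector. For
unboundedness, the characteristic root supplies it, and the initial function only
has to make the noise amplitudes nonzero at time $0$. No Laplace transform is
inverted, and no renewal, Paley--Wiener or Perron--Frobenius theorem is used.

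Section 2 recalls the standard facts that we need. Section 3 proves the criterion
for every $N$, assuming that the noise-free equation is exponentially stable
(Theorem \ref{Thm-main}). Section 4 compares the two characteristic functions and
deduces the theorem of \cite{WLL} (Theorem \ref{Thm-WLL}).

\section{Preliminaries}

The entry of a matrix $B$ in row $i$ and column $j$ is written $B_i^j$. For a
vector or matrix $B$, we write $|B|$ for the array of the absolute values of its
entries and $\|B\|$ for their sum, and we put
$\|\phi\|=\sup_{\theta\in[-1,0]}\|\phi(\theta)\|$. Inequalities between arrays
are entrywise, and $\one$ is the row vector $(1,\dots,1)$. Laplace transforms and
convolutions are denoted by
$$
\mathcal{L}(f)(\lambda)=\hat f(\lambda)=\int_0^\infty e^{-\lambda t}f(t)\,dt,
\qquad (f*g)(t)=\int_0^t f(t-r)g(r)\,dr .
$$
The letter $C$ stands for positive constants that depend only on the coefficients
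of \eqref{sdde}.

Let $x_\phi$ be the solution of the noise-free equation
\begin{equation}\label{dde}
x'(t)=ax(t)+bx(t-1)
\end{equation}
with initial function $\phi$. Let $X$ be the fundamental matrix of \eqref{dde},
that is, the matrix solution with $X(0)=I$ and $X(t)=0$ for $t<0$. Put
$$
h(\lambda)=\det(\lambda I-a-be^{-\lambda}),\qquad
\alpha_0=\sup\{\Re(\lambda):h(\lambda)=0\}.
$$
We use two textbook results: (i) below is in \cite[Chapters 1 and 7]{Hale93}, and
(ii) is in \cite[Chapter 5]{Mao}.

\begin{theorem}\label{Thm-std}
\begin{enumerate}
\item[\textnormal{(i)}] If $\alpha_0<0$, there is $\gamma>0$ such that, for all
$\phi$ and all $t\ge-1$,
\begin{equation}\label{decay}
\|X(t)\|\le Ce^{-\gamma t},\qquad \|x_\phi(t)\|\le C\|\phi\|e^{-\gamma t}.
\end{equation}
\item[\textnormal{(ii)}] For each $\phi$, equation \eqref{sdde} has a unique
continuous adapted solution $x$, and $E\|x(t)\|^2$ is bounded on bounded
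intervals.
\end{enumerate}
\end{theorem}

We also use the variation of constants formula
\begin{equation}\label{voc}
x_i(t)=x_{\phi,i}(t)+\sum_{k=1}^N\int_0^tX_i^k(t-r)\Sigma_k(r)\,dW_k(r),
\qquad t\ge0 .
\end{equation}
To verify it, call the sum $y_i(t)$, with $y=0$ on $[-1,0]$, and insert
$X(t-r)=I+\int_r^t\big(aX(\tau-r)+bX(\tau-1-r)\big)d\tau$. The stochastic Fubini
theorem gives $dy_i=(ay(t)+by(t-1))_i\,dt+\Sigma_i\,dW_i$. Hence $x-y$ solves
\eqref{dde} and equals $x_\phi$.

\section{Moments of equations with decoupled noise}

Throughout this section $\alpha_0<0$, and $\gamma$ is as in \eqref{decay}. By
\eqref{voc}, the first moment is $Ex(t)=x_\phi(t)$. Let
$$
M_{ij}(t)=\mathrm{Cov}\big(x_i(t),x_j(t)\big),\qquad t\ge-1 .
$$
As in \cite{WLL}, the second moment means the centered moment
$E\|x(t)-Ex(t)\|^2$. Both this number and $\|M(t)\|$ lie between
$\mathrm{tr}\,M(t)$ and $N\,\mathrm{tr}\,M(t)$, so it suffices to study $M$.

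\subsection{A renewal equation}

For $t\ge0$ put $R(t)=\sigma X(t)+\eta X(t-1)$. Define nonnegative column vectors
$U(t),P(t),m$ and a nonnegative matrix $K(t)$ by
$$
U_k=E(\Sigma_k^2),\qquad P_k=(E\Sigma_k)^2,\qquad m_k=\mu_k^2,\qquad
K_k^p=(R_k^p)^2 .
$$
The function $U$ is locally bounded. Since
$E\Sigma(t)=\mu+\sigma x_\phi(t)+\eta x_\phi(t-1)$, the function $P$ is
continuous, and \eqref{decay} gives
\begin{equation}\label{KP}
\|K(t)\|\le Ce^{-2\gamma t},\qquad
\|P(t)-m\|\le C(1+\|\phi\|^2)e^{-\gamma t}.
\end{equation}

\begin{lemma}\label{Lem-ren}
For $t\ge0$,
\begin{equation}\label{ren}
U=P+K*U,\qquad M_{ij}=\sum_{k=1}^N(X_i^kX_j^k)*U_k .
\end{equation}
\end{lemma}

\Proof
Insert \eqref{voc} at times $t$ and $t-1$ into the definition of $\Sigma(t)$.
Because $X$ vanishes on $(-\infty,0)$, we obtain, for $t<1$ as well as for
$t\ge1$,
$$
\Sigma_k(t)=E\Sigma_k(t)+\sum_{p=1}^N\int_0^tR_k^p(t-r)\Sigma_p(r)\,dW_p(r).
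$$
The $W_p$ are independent, so the It\^o isometry applied to this formula gives
the first identity. Applied to \eqref{voc}, it gives the second.
\qed

We take as characteristic function
\begin{equation}\label{H}
H(\lambda)=\det\big(I-\hat K(\lambda)\big),\qquad \Re(\lambda)>-2\gamma .
\end{equation}

\subsection{Boundedness and unboundedness of the second moment}

Call an initial function $\phi$ \emph{active} if
$$
\Sigma_k(0)=\big(\mu+\sigma\phi(0)+\eta\phi(-1)\big)_k\ne0
$$
for every $k$ such that the $k$th rows of $\sigma$ and $\eta$ are not both zero.
This only excludes at most $N$ affine hyperplanes of values of
$(\phi(0),\phi(-1))\in\R^{2N}$. Hence active initial functions always exist.

\begin{theorem}\label{Thm-main}
Consider \eqref{sdde} with any $N\ge1$, and assume $\alpha_0<0$.
\begin{enumerate}
\item[\textnormal{(i)}] If $H$ has no root in $[0,\infty)$, there are $\eps>0$
and a matrix $M^\infty$, both independent of $\phi$, such that for every $\phi$
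$$
\|M(t)-M^\infty\|\le C(1+\|\phi\|^2)e^{-\eps t},\qquad t\ge0 .
$$
\item[\textnormal{(ii)}] If $H$ has a root $\lambda$ with $s=\Re(\lambda)>0$,
then $\int_0^\infty e^{-st}\|M(t)\|\,dt=\infty$ for every active $\phi$. In
particular, $M$ is unbounded for every such $\phi$.
\end{enumerate}
\end{theorem}

The following lemma provides the test vector for (i).

\begin{lemma}\label{Lem-w}
If $H$ has no root in $[0,\infty)$, there are $\eps\in(0,\gamma)$ and a row
vector $w>0$ such that $w\big(I-\hat K(-\eps)\big)=\one$.
\end{lemma}

\Proof
By continuity, we can choose $\eps\in(0,\gamma)$ so that $H$ has no root in
$[-\eps,\infty)$. On this interval $w(s)=\one(I-\hat K(s))^{-1}$ is continuous,
and $w(s)\to\one$ as $s\to\infty$ because $\hat K(s)\to0$. Since
$w(s)=\one+w(s)\hat K(s)$ and $\hat K(s)\ge0$, the inequality $w(s)\ge0$ forces
$w(s)\ge\one$. Thus $\min_kw_k(s)$ never equals $0$. By the intermediate value
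theorem it is positive on the whole interval. Take $w=w(-\eps)$.
\qed

\noindent\textit{Proof of Theorem \ref{Thm-main}.}\ \
(i). Take $\eps$ and $w$ from Lemma \ref{Lem-w}, and put
$$
U^\infty=(I-\hat K(0))^{-1}m,\qquad
M^\infty_{ij}=\sum_{k=1}^NU^\infty_k\int_0^\infty X_i^k(r)X_j^k(r)\,dr .
$$
Subtract $U^\infty=m+\hat K(0)U^\infty$ from the first equation in \eqref{ren}.
The difference $z=U-U^\infty$ satisfies
$$
z=f+K*z,\qquad f(t)=P(t)-m-\int_t^\infty K(r)U^\infty\,dr ,
$$
and $\|f(t)\|\le C(1+\|\phi\|^2)e^{-\gamma t}$ by \eqref{KP}. Let
$Z(t)=\int_0^te^{\eps r}|z(r)|\,dr$, which is finite. Integrating
$|z|\le|f|+K*|z|$ against $e^{\eps r}$ over $[0,t]$ gives
$$
Z(t)\le\int_0^\infty e^{\eps r}|f(r)|\,dr+\hat K(-\eps)Z(t).
$$
Multiply on the left by $w$. As $\eps<\gamma$, we get
$$
\|Z(t)\|=w\big(I-\hat K(-\eps)\big)Z(t)
\le w\int_0^\infty e^{\eps r}|f(r)|\,dr\le C(1+\|\phi\|^2).
$$
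The second equation in \eqref{ren} now reads
$$
M_{ij}(t)-M^\infty_{ij}=\sum_{k=1}^N\Big(\big((X_i^kX_j^k)*z_k\big)(t)
-U^\infty_k\int_t^\infty X_i^k(r)X_j^k(r)\,dr\Big).
$$
By \eqref{decay}, the right side is at most
$Ce^{-\eps t}\|Z(t)\|+Ce^{-2\gamma t}$ in absolute value. This proves (i).

(ii). Let $\phi$ be active, and suppose that the integral is finite. We have
$$
U_k(t)=P_k(t)+\mathrm{Var}\,\Sigma_k(t)
\le P_k(t)+C\big(\|M(t)\|+\|M(t-1)\|\big),
$$
where $P$ is bounded and $M=0$ on $[-1,0]$. So $\hat U(s)$ is finite, and
\eqref{ren} gives $\hat P(s)=(I-\hat K(s))\hat U(s)$.

Since $H(\lambda)=0$, there is a complex row vector $\xi\ne0$ with
$\xi=\xi\hat K(\lambda)$. Put $v=|\xi|$. From $K\ge0$ we get
$|\hat K(\lambda)|\le\hat K(s)$, hence $v\le v\hat K(s)$. Therefore
\begin{equation}\label{contra}
v\hat P(s)=\big(v-v\hat K(s)\big)\hat U(s)\le0 .
\end{equation}
On the other hand, $v\hat K(s)\ne0$. So for some $k$ we have $v_k>0$, and the
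$k$th row of $K$ is not identically zero. For this $k$, the $k$th rows of
$\sigma$ and $\eta$ are not both zero, and thus $P_k(0)=\Sigma_k(0)^2>0$. As $P$
is continuous and nonnegative, $v\hat P(s)\ge v_k\hat P_k(s)>0$. This contradicts
\eqref{contra}.
\qed

\section{Application to $2$-dimensional equations}

Now let $N=2$, so that \eqref{sdde} is equation (4.1) of \cite{WLL}. The
characteristic function of that paper is built from the $2\times2$ matrices
$A(\lambda)$, $J(\lambda)$ and $T(\lambda)$ with entries
\begin{align*}
A_q^p&=\mathcal{L}\big((X_q^p)^2\big),\qquad\qquad
J_k^q=(\sigma_k^q)^2+(\eta_k^q)^2e^{-\lambda},\\
T_k^p&=2\big(\sigma_k^1\sigma_k^2+\eta_k^1\eta_k^2e^{-\lambda}\big)
\mathcal{L}(X_1^pX_2^p)
+2\sum_{q,l=1}^2\sigma_k^q\eta_k^l\,\mathcal{L}\big(X_q^p(t)X_l^p(t-1)\big).
\end{align*}
Where $A(\lambda)$ is invertible, it is defined by
$$
\tilde H(\lambda)=\det\big(I-A(\lambda)G(\lambda)\big),\qquad G=J+TA^{-1}.
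$$
The standing hypothesis there is
$$
\bar\alpha_0:=\sup\{\Re(\lambda):h(\lambda)\det A(\lambda)=0\}<0 .
$$
It implies that $\alpha_0<0$ and that $A(\lambda)$ is invertible for
$\Re(\lambda)\ge0$.

\begin{proposition}\label{Prop-H}
If $\bar\alpha_0<0$, then $\tilde H(\lambda)=H(\lambda)$ for $\Re(\lambda)\ge0$.
\end{proposition}

\Proof
Expand
$$
K_k^p(t)=\big(\sigma_k^1X_1^p(t)+\sigma_k^2X_2^p(t)
+\eta_k^1X_1^p(t-1)+\eta_k^2X_2^p(t-1)\big)^2
$$
and take Laplace transforms. A delay by $1$ in both factors of a product
multiplies its transform by $e^{-\lambda}$. So the four squares contribute
$(JA)_k^p$, and the six cross terms contribute $T_k^p$. Hence
$\hat K=JA+T=GA$, and $\tilde H=\det(I-AG)=\det(I-GA)=H$.
\qed

\begin{theorem}[Wang, Li and Lei {\cite[Theorem 4.3]{WLL}}]\label{Thm-WLL}
Let $N=2$ and assume $\bar\alpha_0<0$.
\begin{enumerate}
\item[\textnormal{(i)}] If every root of $\tilde H$ has negative real part, then
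each solution of \eqref{sdde} has a bounded second moment, and $M(t)$ converges
exponentially to a constant matrix.
\item[\textnormal{(ii)}] If some root of $\tilde H$ has positive real part, then
some solution of \eqref{sdde} has an unbounded second moment.
\end{enumerate}
\end{theorem}

\Proof
By Proposition \ref{Prop-H}, the functions $\tilde H$ and $H$ have the same roots
in $\Re(\lambda)\ge0$. Apply Theorem \ref{Thm-main}, choosing an active initial
function in (ii).
\qed

In \cite{WLL}, part (ii) also requires a nondegeneracy condition, namely that
``Assumption H'' of that paper fails. The proof above does not need it. Moreover,
Theorem \ref{Thm-main} shows that $\alpha_0<0$ can replace $\bar\alpha_0<0$ once
the characteristic function is written in the form \eqref{H}.

For $\alpha_0<0$, the only case outside Theorem \ref{Thm-main} is the critical
one, in which $H(0)=0$ and no root has positive real part. This case is also left
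aside in \cite{WLL}, and we make no claim about it.

\end{document}
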